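\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Marginal expansion with shifted messages:\\ a sharp threshold for attractive binary models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Watanabe and Fukumizu expressed the exact marginals of a binary pairwise Markov random field through the biases $\gamma_i$ and the correlation coefficients $\beta_{ij}$ of the beliefs of loopy belief propagation. Their formula can have exponentially many terms of both signs. We extend it to shifted messages and, for attractive models, choose the shift so that every term is nonnegative. For attractive models on arbitrary graphs of degree at most $\Delta\ge3$, with $|\gamma_i|\le\gamma=2\sinh h$ and $\beta_{ij}\le\beta$, this gives the sharp threshold $\beta_c=\sinh(2h/\Delta)/\sinh(2h-2h/\Delta)$. The worst normalized error of a belief is at most $\gamma/2$ for $\beta\le\beta_c$, and equals an explicit number greater than $\gamma$ for $\beta>\beta_c$. Below $\beta_c$, the belief selects the more probable state at every node whose bias exceeds an explicit bound. For interactions of both signs with $|\beta_{ij}|\le\theta\beta_c$ and $\theta<1$, we show that the normalized expansion converges geometrically when $\Delta$ or the girth is large enough. Here too $\beta_c$ cannot be increased.
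\end{abstract}

\section{Introduction}
A Markov random field (MRF) describes random variables that interact along the edges of a graph. Its marginal distributions are hard to compute in general, and they are commonly replaced by the beliefs produced by loopy belief propagation (LBP). We ask what the beliefs tell us about the true marginals.

Building on the loop series of Chertkov and Chernyak \cite{CC}, Watanabe and Fukumizu \cite[theorem 4]{WF} gave an exact answer. They attach a bias $\gamma_i$ to each node and a correlation coefficient $\beta_{ij}$ to each edge, and write the unnormalized marginal as a polynomial in these variables. From it they recover a theorem of Weiss \cite{Weiss}: in a graph with one cycle, LBP selects the more probable state of each node on the cycle. They also find a sufficient condition for one graph with two independent cycles. For larger graphs the formula is hard to use, because its terms are numerous, have both signs, and must be divided by another such sum.

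The formula was later extended to factor graphs and larger alphabets \cite{Wthesis,Mori}. Loop terms are known to be nonnegative when the model is attractive and all beliefs lean the same way \cite{SWW}. More recently, cluster expansions have given convergent series for marginals, provided that the loop weights decay at a sufficiently large exponential rate \cite{MZ,MSTA}.

In this paper we expand around messages that need not form a fixed point. The resulting formula, theorem \ref{thmShift}, contains that of \cite{WF}. For attractive models the additional freedom removes all cancellations, whatever the signs of the $\gamma_i$.

Our main results are theorems \ref{thmLocal} and \ref{thmThreshold}, which concern attractive models on any graph and any fixed point. The first is a sharp error bound, with a guarantee that the more probable state is found, under a condition that is checked node by node. The second considers degrees at most $\Delta\ge3$ and biases $|\gamma_i|\le\gamma=2\sinh h$. It shows that the worst error jumps when the bound on the $\beta_{ij}$ passes
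\begin{equation}
\beta_c(\Delta,\gamma):=\frac{\sinh(2h/\Delta)}{\sinh(2h-2h/\Delta)}, \label{betac}
\end{equation}
and it determines the worst error at and above this value. The range below $\beta_c$ includes arbitrarily strong interactions, as $\gamma$ grows, and models with several fixed points. For interactions of both signs, corollary \ref{corConv} shows that $\beta_c$ is also the threshold for uniform geometric convergence of the normalized expansion, in the limit of large $\Delta$ or large girth.

Section 2 fixes notation and recalls the formula of \cite{WF}. Section 3 introduces shifted messages. Section 4 proves the sharp bounds and gives an example. Section 5 treats convergence.

\section{Bethe approximation and marginal expansion formula}
\subsection{Beliefs and standardized spins}
Let $G=(V,E)$ be a finite simple graph, and let $N(i)$ be the set of neighbours of $i$. We consider $p(x)=Z^{-1}\prod_{ij\in E}\psi_{ij}(x_i,x_j)\prod_i\phi_i(x_i)$ on $\{\pm1\}^V$, with positive factors. A fixed point of LBP gives positive beliefs $b_i$, $b_{ij}$ and a Bethe approximation $Z_B$. We need only the standard relations $\sum_{x_j}b_{ij}=b_i$ and
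\begin{equation}
\Theta\,p(x)=\prod_{i\in V}b_i(x_i)\prod_{ij\in E}\frac{b_{ij}(x_i,x_j)}{b_i(x_i)b_j(x_j)},\qquad \Theta:=Z/Z_B. \label{repara}
\end{equation}
Conversely, every positive consistent family $\{b_i,b_{ij}\}$ is the family of beliefs at a fixed point of the MRF defined by \eqref{repara}.

Write $b_i(x_i)\propto e^{h_ix_i}$, and put
\[
\gamma_i:=\frac{b_i(+)-b_i(-)}{\sqrt{b_i(+)b_i(-)}}=2\sinh h_i,\qquad s_i(+):=-e^{-h_i},\qquad s_i(-):=e^{h_i}.
\]
Let $\langle\cdot\rangle_i$ be the mean under $b_i$. Then $\langle s_i\rangle_i=0$ and $s_i^2=\gamma_is_i+1$. Hence $\langle s_i^n\rangle_i=f_n(\gamma_i)$, where $f_0=1$, $f_1=0$ and $f_{n+1}(x)=xf_n(x)+f_{n-1}(x)$. If $\beta_{ij}$ is the correlation coefficient of $b_{ij}$, then
\[
b_{ij}=b_ib_j(1+\beta_{ij}s_is_j).
\]
Positivity of $b_{ij}$ is equivalent to
\begin{equation}
-e^{-|h_i+h_j|}<\beta_{ij}<e^{-|h_i-h_j|}. \label{positive}
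\end{equation}
The model is \emph{attractive} if all $\beta_{ij}\ge0$.

\subsection{The formula of Watanabe and Fukumizu}
We measure the error of the belief at a node $v$ by $\eps_v:=\E_p[s_v]$. The true marginal is $p_v=b_v(1+\eps_vs_v)$, so
\[
p_v(\pm)=b_v(\pm)\mp\sqrt{b_v(+)b_v(-)}\;\eps_v,\qquad p_v(+)-p_v(-)=\frac{\gamma_v-2\eps_v}{2\cosh h_v}.
\]
We call $\eps_v$ the \emph{normalized error}. We also define the true field $H_v$ by $p_v(x_v)\propto e^{H_vx_v}$.

For $C\subset E$, let $d_i(C)$ be the degree of $i$ in $C$, and put
\[
r(C):=\prod_{ij\in C}\beta_{ij}\prod_{i\in V}f_{d_i(C)}(\gamma_i),\qquad
r_v(C):=\prod_{ij\in C}\beta_{ij}\prod_{i\in V}f_{d_i(C)+\delta_{iv}}(\gamma_i).
\]
In this notation, theorems 3 and 4 of \cite{WF} read
\begin{equation}
\Theta=\sum_{C\subset E}r(C),\qquad \Theta\,\eps_v=\sum_{C\subset E}r_v(C). \label{WF}
\end{equation}

\subsection{Ising form of the model}
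There are unique numbers $J_{ij}=J_{ji}$, $u_{ij}$ and $u_{ji}$ such that
\[
1+\beta_{ij}s_is_j\propto\exp(J_{ij}x_ix_j-u_{ij}x_i-u_{ji}x_j),
\]
and $J_{ij}$ has the sign of $\beta_{ij}$. Thus $p$ is the Ising model with couplings $J_{ij}$ and fields $B_i=h_i-\sum_{j\in N(i)}u_{ij}$. Put $\varphi_{ij}(a):=\artanh(\tanh J_{ij}\tanh a)$. For a distribution $q(x_j)\propto e^{Hx_j}$, summation over $x_j$ gives
\begin{equation}
\sum_{x_j}q(x_j)(1+\beta_{ij}s_is_j)\propto\exp\bigl\{\bigl(\varphi_{ij}(H-u_{ji})-u_{ij}\bigr)x_i\bigr\}. \label{transfer}
\end{equation}
For $q=b_j$ the left side is $1$. Therefore $u_{ij}=\varphi_{ij}(h_j-u_{ji})$, and $|u_{ij}|\le|J_{ij}|$.

We use three classical facts about Ising models with all $J_{ij}\ge0$.
\begin{description}
\item[Griffiths inequalities \cite{Griffiths,KS}.] If all $B_i\ge0$, then $\E[x_v]$ is nonnegative and nondecreasing in every $J_{ij}$. In particular $H_v\ge B_v$, because $H_v-B_v$ is the true field at $v$ after $B_v$ is set to zero.
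\item[FKG inequality \cite{FKG}.] Two increasing functions, or two decreasing functions, have nonnegative covariance.
\item[Lee--Yang theorem \cite{LY}.] The polynomial $\sum_xe^{\sum J_{ij}x_ix_j}\prod_{k:x_k=-1}z_k$ does not vanish when all $|z_k|<1$.
\end{description}

\section{Marginal expansion with shifted messages}
\subsection{Derivation of the formula}
Choose a real number $\tau_{ij}$ for each directed edge $(i,j)$. We define shifted first and secondary messages, both functions of $x_i$, by
\[
\mu_{ij}:=1+\beta_{ij}\tau_{ji}s_i,\qquad \nu_{ij}:=\tau_{ij}-s_i.
\]
Multiplying out shows that
\begin{equation}
(1+\beta_{ij}\tau_{ij}\tau_{ji})(1+\beta_{ij}s_is_j)=\mu_{ij}\mu_{ji}+\beta_{ij}\nu_{ij}\nu_{ji}. \label{edge}
\end{equation}
This is a gauge transformation in the sense of \cite{CC}. There the gauge is fixed by requiring that subgraphs with a node of degree one have weight zero. We shall instead prescribe the sign of all the weights.

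\begin{thm}\label{thmShift}
For every model, all real $\tau_{ij}$ and every real $\lambda$,
\begin{multline}
(\lambda-\eps_v)\,\Theta\prod_{ij\in E}(1+\beta_{ij}\tau_{ij}\tau_{ji})\\
=\sum_{C\subset E}\ \prod_{ij\in C}\beta_{ij}\ \prod_{i\in V}\Bigl\langle(\lambda-s_i)^{\delta_{iv}}\prod_{j:\,ij\in C}\nu_{ij}\prod_{j:\,ij\in E\setminus C}\mu_{ij}\Bigr\rangle_i. \label{shifted}
\end{multline}
\end{thm}
\begin{proof}
Multiply \eqref{repara} by $(\lambda-s_v)\prod(1+\beta_{ij}\tau_{ij}\tau_{ji})$ and apply \eqref{edge} on every edge. Expand the product, letting $C$ be the set of edges on which the second term is chosen. The sum over $x$ then factorizes over the nodes.
\end{proof}
When all $\tau_{ij}=0$, the coefficient of $\lambda$ and the constant term give the two identities \eqref{WF}.

\subsection{Propagation rules}
Consider a node with parameter $\gamma=2\sinh h$ and standardized spin $s$. For $y_1,\dots,y_n\in(-e^{-h},e^h)$ the functions $1+y_ks$ are positive, and we put
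\[
F_\gamma(y_1,\dots,y_n):=\frac{\langle s\prod_k(1+y_ks)\rangle}{\langle\prod_k(1+y_ks)\rangle}\in(-e^{-h},e^h).
\]
We have $1+ys\propto e^{-w_h(y)x}$, where
\begin{equation}
w_h(y):=\frac12\log\frac{1+ye^h}{1-ye^{-h}}=\artanh\frac{y\cosh h}{1+y\sinh h}. \label{w}
\end{equation}
This is an increasing bijection from $(-e^{-h},e^h)$ onto $\mathbb{R}$, with inverse
\[
w_h^{-1}(U)=\frac{\sinh U}{\cosh(h-U)}.
\]
The distribution under which $s$ has mean $a$ is $b(1+as)$. Consequently
\begin{equation}
w_h\bigl(F_\gamma(y_1,\dots,y_n)\bigr)=\sum_kw_h(y_k),\qquad H_v=h_v-w_{h_v}(\eps_v). \label{additive}
\end{equation}

\begin{lem}\label{lemMono}
Let $\gamma'=2\sinh h'\le\gamma$. If $0\le y_k'\le y_k<e^h$ and $y_k'<e^{h'}$ for all $k$, then $0\le F_{\gamma'}(y_1',\dots,y_n')\le F_\gamma(y_1,\dots,y_n)$.
\end{lem}
\begin{proof}
Both values are $0$ for $n=0$. By $s^2=\gamma s+1$, we have $F_\gamma(y_1,\dots,y_n)=\Phi_\gamma(F_\gamma(y_1,\dots,y_{n-1}),y_n)$, where
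\[
\Phi_\gamma(a,y)=\frac{a+y+\gamma ay}{1+ay},\qquad
\frac{\partial\Phi_\gamma}{\partial y}=\frac{(1+ae^h)(1-ae^{-h})}{(1+ay)^2}.
\]
The function $\Phi_\gamma$ is symmetric, so it increases in both arguments on $[0,e^h)^2$. The same holds for $\Phi_{\gamma'}$ on $[0,e^{h'})^2$, which gives $F_{\gamma'}\ge0$ by induction. The upper bound follows by induction from $\Phi_{\gamma'}(a',y')\le\Phi_\gamma(a',y')\le\Phi_\gamma(a,y)$.
\end{proof}

\subsection{Messages for which no cancellation occurs}
\begin{thm}\label{thmPositive}
Let the model be attractive. Suppose that for every directed edge $(i,j)$,
\begin{enumerate}
\item[(A)] $\mu_{ij}(\pm)>0$ and $1+\beta_{ij}\tau_{ij}\tau_{ji}>0$;
\item[(B)] $\gamma_i(1-\beta_{ij}\tau_{ij}\tau_{ji})\le2(\tau_{ij}+\beta_{ij}\tau_{ji})$;
\item[(C)] $\tau_{ij}\ge F_{\gamma_i}(\{\beta_{ik}\tau_{ki}\}_{k\in N(i)\setminus\{j\}})$.
\end{enumerate}
Let $\lambda=F_{\gamma_v}(\{\beta_{vk}\tau_{kv}\}_{k\in N(v)})$. Then every term of \eqref{shifted} is nonnegative, and $\eps_v\le\lambda$.
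\end{thm}
\begin{proof}
Fix a node $i$. Let $\pi$ be the distribution proportional to $b_i\prod_{j\in N(i)}\mu_{ij}$, and put $z_j:=\nu_{ij}/\mu_{ij}$. Direct computation gives
\begin{align}
z_j(+)-z_j(-)&=\frac{2(1+\beta_{ij}\tau_{ij}\tau_{ji})\cosh h_i}{\mu_{ij}(+)\mu_{ij}(-)},\nonumber\\
z_j(+)+z_j(-)&=\frac{2(\tau_{ij}+\beta_{ij}\tau_{ji})-\gamma_i(1-\beta_{ij}\tau_{ij}\tau_{ji})}{\mu_{ij}(+)\mu_{ij}(-)}. \label{zsum}
\end{align}
By (A) and (B), $z_j(+)\ge|z_j(-)|$. Hence $z_S:=\prod_{j\in S}z_j$ satisfies $z_S(+)\ge|z_S(-)|$ for every $S\subset N(i)$.

Let $i\ne v$. The factor of $i$ in \eqref{shifted} is a positive multiple of $\E_\pi[z_S]$, where $S=\{j:ij\in C\}$. It is nonnegative if $z_S(-)\ge0$. Otherwise choose $j\in S$ with $z_j(-)<0$. Condition (C) says that $\E_\pi[z_j]\ge0$, that is,
\[
\pi(+)z_j(+)\ge\pi(-)|z_j(-)|.
\]
Multiplying by the inequalities $z_k(+)\ge|z_k(-)|$ for $k\in S\setminus\{j\}$ gives $\E_\pi[z_S]\ge0$.

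For $i=v$ we have $\lambda=\E_\pi[s_v]$. The factor of $v$ is a positive multiple of
\[
\E_\pi[(\lambda-s_v)z_S]=2\pi(+)\pi(-)\bigl(z_S(+)-z_S(-)\bigr)\cosh h_v\ge0.
\]
Since all $\beta_{ij}\ge0$, every term is nonnegative. The coefficient of $\lambda-\eps_v$ in \eqref{shifted} is positive by (A).
\end{proof}
Equality in (C) is the fixed point equation of LBP. The theorem needs only the inequality, and this leaves room to satisfy (B).

\section{Sharp bounds on the marginals}
In this section the model is attractive and $|\gamma_i|\le\gamma=2\sinh h$ for all $i$, where $h>0$. We write $w=w_h$ and
\[
u(\beta):=\frac14\log\frac{1+\beta e^{2h}}{1+\beta e^{-2h}}.
\]
This function increases from $u(0)=0$ to $u(1)=h/2$. On an edge with $\gamma_i=\gamma_j=\gamma$, comparison of the states $(+,+)$ and $(-,-)$ gives $u_{ij}=u_{ji}=u(\beta_{ij})$. For $\Delta\ge3$, the solution of $\Delta u(\beta)=h$ is the number $\beta_c$ in \eqref{betac}.

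\subsection{Choice of the messages}
For $0\le\beta<1$, let $\tau(\beta)\in(0,\gamma/2]$ be the positive root of
\[
\gamma(1-\beta\tau^2)=2(1+\beta)\tau.
\]

\begin{lem}\label{lemBalanced}
We have $w(\beta\tau(\beta))=u(\beta)$ and $w(\tau(\beta))=h-u(\beta)$.
\end{lem}
\begin{proof}
At a node with parameter $\gamma$, put $\tau=\tau(\beta)$, $\mu=1+\beta\tau s$ and $z=(\tau-s)/\mu$. By \eqref{zsum}, $z(+)=-z(-)$. Equivalently,
\[
\frac{e^h-\tau}{e^{-h}+\tau}=\frac{\mu(-)}{\mu(+)},
\]
which says that $h-w(\tau)=w(\beta\tau)$. Next, \eqref{edge} with $s_i=s_j=s$ reads $(1+\beta\tau^2)(1+\beta s^2)=\mu^2(1+\beta z^2)$. Since $z^2$ is constant, the ratio of the two states gives $e^{4u(\beta)}=\mu(-)^2/\mu(+)^2=e^{4w(\beta\tau)}$.
\end{proof}

The next lemma adapts messages designed for the constant bias $\gamma$ to the actual biases.

\begin{lem}\label{lemChoice}
Suppose that numbers $\sigma_{ij}=\sigma_{ji}\in[\tau(\beta_{ij}),e^h)$ satisfy
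\begin{equation}
w(\sigma_{ij})\ge\sum_{k\in N(i)\setminus\{j\}}w(\beta_{ik}\sigma_{ik}) \label{super}
\end{equation}
for every directed edge. Then $\tau_{ij}:=\min\{\sigma_{ij},\max(e^{h_i},e^{h_j})\}$ satisfies (A), (B) and (C). Moreover,
\[
|\eps_v|\le w^{-1}\Bigl(\sum_{k\in N(v)}w(\beta_{vk}\sigma_{vk})\Bigr).
\]
\end{lem}
\begin{proof}
Fix $(i,j)$, and write $\beta=\beta_{ij}$ and $\tau=\tau_{ij}=\tau_{ji}>0$. By \eqref{positive},
\begin{equation}
\beta\tau e^{-h_i}\le\beta e^{|h_i-h_j|}<1, \label{small}
\end{equation}
which proves (A). If $\tau=\max(e^{h_i},e^{h_j})$, then $\nu_{ij}\ge0$ in both states. In this case (B) follows from \eqref{zsum}, and (C) from $F_{\gamma_i}<e^{h_i}$.

Now let $\tau=\sigma_{ij}$. If $\beta\tau^2\le1$, then $\tau\ge\tau(\beta)$ gives
\[
\gamma_i(1-\beta\tau^2)\le\gamma(1-\beta\tau^2)\le2(1+\beta)\tau.
\]
If $\beta\tau^2>1$, then $-\gamma_i<e^{-h_i}$ and \eqref{small} give $\gamma_i(1-\beta\tau^2)\le e^{-h_i}\beta\tau^2<\tau$. This proves (B). Lemma \ref{lemMono} applies because \eqref{small} holds on every edge. With \eqref{additive} and \eqref{super}, it yields
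\[
F_{\gamma_i}(\{\beta_{ik}\tau_{ki}\}_{k\ne j})\le F_\gamma(\{\beta_{ik}\sigma_{ik}\}_{k\ne j})\le\sigma_{ij},
\]
which is (C).

Theorem \ref{thmPositive}, lemma \ref{lemMono} and \eqref{additive} now give the upper bound on $\eps_v$. Reversing all spins changes the signs of all $\gamma_i$ and of $\eps_v$, and preserves the $\beta_{ij}$. So the same bound holds for $-\eps_v$.
\end{proof}

\subsection{Error bound and maximum marginal assignment}
\begin{thm}\label{thmLocal}
Consider an attractive model on any graph, and a fixed point of LBP with all $|h_i|\le h$. Suppose that
\begin{equation}
U_i:=\sum_{j\in N(i)}u(\beta_{ij})\le h\qquad\text{for all }i\in V. \label{condition}
\end{equation}
Then, for every node $v$,
\begin{equation}
|\eps_v|\le\frac{\sinh U_v}{\cosh(h-U_v)},\qquad \sgn(h_v)\,H_v\ge|h_v|-U_v. \label{bounds}
\end{equation}
In particular, $p_v$ and $b_v$ have the same more probable state whenever $|h_v|>U_v$.

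Both bounds are attained for every value of $U_v$ in $(0,h]$. For any $\beta_1,\dots,\beta_d\in[0,1)$ with $\sum_ku(\beta_k)>h$, there is a model with these coefficients at every node and all $h_i=h$, in which every belief selects the wrong state.
\end{thm}
\begin{proof}
Take $\sigma_{ij}=\tau(\beta_{ij})$. By lemma \ref{lemBalanced}, inequality \eqref{super} is exactly $U_i\le h$. Lemma \ref{lemChoice} gives $|\eps_v|\le w^{-1}(U_v)$, which is the first bound.

For the second, we may assume $0<h_v\le h$. Put $y_k=\beta_{vk}\tau_{kv}$, with the messages of lemma \ref{lemChoice}. Theorem \ref{thmPositive} and \eqref{additive} give
\[
H_v\ge h_v-\sum_{k\in N(v)}w_{h_v}(y_k).
\]
We have $w(y_k)\le u(\beta_{vk})\le h/2$, and hence $y_k\le\tanh(h/2)$. Let $0<y\le\tanh(h/2)$. The derivative of $y\cosh a/(1+y\sinh a)$ in $a$ has the sign of $\sinh a-y$, so the maximum over $[0,h]$ is at an endpoint. It is at $a=h$, because $1+y\sinh h\le\cosh h$. By \eqref{w}, $w_{h_v}(y_k)\le w(y_k)\le u(\beta_{vk})$, and the second bound follows.

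For the examples take all $h_i=h$, so that $B_i=h-U_i$. Given $U_v\in(0,h]$, choose the coefficients on the complete graph $K_4$ so that $u=U_v/3$ on the edges at $v$ and $u=(h-U_v/3)/2$ on the others. Then $B_i=0$ for $i\ne v$. Hence $H_v=h-U_v$, and both bounds are equalities. Finally, give the coefficient $\beta_k$ to the edges in direction $k$ of the $d$-dimensional cube. All fields are then negative. The Griffiths inequalities, applied to $-x$, give $H_i<0<h_i$ for all $i$.
\end{proof}

\subsection{The threshold}
Let $\mathcal{E}(\Delta,\beta,\gamma)$ be the supremum of $|\eps_v|$ over all graphs of degree at most $\Delta$, all nodes $v$, and all models and fixed points with $0\le\beta_{ij}\le\beta$ and $|\gamma_i|\le\gamma$.

\begin{thm}\label{thmThreshold}
Let $\Delta\ge3$ and $\gamma>0$.
\begin{enumerate}
\item[(i)] If $0\le\beta\le\beta_c$, then
\[
\mathcal{E}(\Delta,\beta,\gamma)\le\frac{\sinh(\Delta u(\beta))}{\cosh(h-\Delta u(\beta))}\le\frac\gamma2,
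\]
with equalities at $\beta=\beta_c$. If $\beta<\beta_c$, the belief selects the more probable state at every node with $|h_v|>\Delta u(\beta)$. This includes every node with $|\gamma_v|=\gamma$.
\item[(ii)] If $\beta_c<\beta<1$, the equation $w(\tau)=(\Delta-1)w(\beta\tau)$ has a largest solution $\tau^*$ in $[0,e^h)$, and
\[
\mathcal{E}(\Delta,\beta,\gamma)=w^{-1}\bigl(\Delta w(\beta\tau^*)\bigr)>\gamma.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Write $u=u(\beta)$. On a $\Delta$-regular graph, the homogeneous model $\beta_{ij}=\beta$, $\gamma_i=\gamma$ has the constant field $B=h-\Delta u$.

(i) Apply theorem \ref{thmLocal} with $U_i\le\Delta u\le h$, and note that $w^{-1}(h)=\gamma/2$. At $\beta=\beta_c$ the homogeneous model has $B=0$. Hence $H_v=0$ and $\eps_v=\gamma/2$.

(ii) Now $B<0$. Let $\varphi$ be the function $\varphi_{ij}$ of the homogeneous model. It is odd, bounded and strictly increasing, it is convex on $(-\infty,0]$, and $\varphi(h-u)=u$. Substitute $a=h-u-w(\tau)$. Equation \eqref{transfer} with $q=b(1+\tau s)$ gives $w(\beta\tau)=u-\varphi(a)$. The equation for $\tau$ therefore becomes
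\[
\Psi(a):=B+(\Delta-1)\varphi(a)-a=0.
\]
On $(-\infty,0]$ the function $\Psi$ is convex, with $\Psi(-\infty)=+\infty$ and $\Psi(0)<0$. So it has exactly one negative root $a^*$, and this root corresponds to $\tau^*$. Since $\Psi(u-h)=2B<0$, we have $a^*<u-h$. Thus
\[
\Delta w(\beta\tau^*)=\Delta(u-\varphi(a^*))>2\Delta u>2h=w(\gamma).
\]

We next prove the upper bound on $\mathcal{E}$. By lemma \ref{lemBalanced}, $\tau(\beta)$ corresponds to $a=0$, so $\tau(\beta)<\tau^*$. The same lemma and the monotonicity of $u$ give $\beta_{ij}\tau(\beta_{ij})\le\beta\tau(\beta)$. Hence $\sigma_{ij}:=\max\{\tau^*,\tau(\beta_{ij})\}$ satisfies $\beta_{ij}\sigma_{ij}\le\beta\tau^*$. The equation for $\tau^*$ then implies \eqref{super}, and lemma \ref{lemChoice} gives the bound.

For the lower bound, take the homogeneous model on a $\Delta$-regular graph of girth greater than $2n+1$; such graphs exist \cite{ES}. Delete all edges outside the tree of depth $n$ around $v$. By the Griffiths inequalities for $-x$, this does not decrease $H_v$. Therefore
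\[
H_v\le B+\Delta\varphi(a_n),\qquad a_0=0,\quad a_{k+1}=B+(\Delta-1)\varphi(a_k).
\]
The sequence $a_k$ is decreasing and bounded, so it converges to $a^*$. Hence $w(\eps_v)=h-H_v\ge\Delta(u-\varphi(a_n))$, and the right side tends to $\Delta w(\beta\tau^*)$.
\end{proof}

\subsection{Relation to earlier results}
When all $\gamma_i=\gamma$, condition \eqref{condition} says that the fields are nonnegative, and the bound on $H_v$ is the first Griffiths inequality. The relation between $(\beta,\gamma)$ and the field on a regular graph is corollary 1 of \cite{WF}. The new point is that the bounds survive when the biases vary freely in $[-\gamma,\gamma]$. The fields may then have both signs, and the Griffiths inequalities do not apply.

At $\tau=0$, condition (B) requires all $\gamma_i\le0$. This is the positivity of the loop terms found by Sudderth, Wainwright and Willsky \cite{SWW}, which is the idea that theorem \ref{thmPositive} extends. The theorem of Weiss \cite{Weiss} permits interactions of any sign and strength, but only one cycle. Theorem \ref{thmLocal} restricts the interactions and permits any graph.

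The error bounds of Ihler \cite{Ihler} and of Mooij and Kappen \cite{MK} hold on arbitrary graphs, but they apply to all fixed points alike. Theorem \ref{thmLocal} can decide between fixed points that disagree. To see this, take the homogeneous model at $\beta=\beta_c$. Then $\Psi(0)=\Psi(u-h)=0$, and $\Psi<0$ between these points by strict convexity. For $\beta$ slightly below $\beta_c$ a negative root persists, and it gives a second fixed point whose beliefs lean the other way. At $\beta_c$ the coupling is at least $u=h/\Delta$, which is unbounded as $\gamma$ grows.

\subsection{Example}
For $\Delta=3$ we have $\beta_c=1/(2\cosh(2h/3))$. If $\gamma=1$, then $\beta_c=0.4753\ldots$. So on every graph of degree at most three with $0\le\beta_{ij}\le0.475$ and $|\gamma_i|\le1$, LBP selects the right state wherever $|\gamma_v|=1$.

For the homogeneous model on $K_4$, formula \eqref{WF} gives
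\[
\eps_v=\gamma\,\frac{3\beta^3+6\beta^4+3\beta^5(1+2\gamma^2)+\beta^6\gamma^2(1+\gamma^2)}{1+4\beta^3+3\beta^4+6\beta^5\gamma^2+\beta^6\gamma^4}.
\]
At $\gamma=1$ and $\beta=1/2$ this equals $68/121>\gamma/2$, and all four beliefs select the wrong state.

\section{Convergent form of the expansion}
We now allow $\beta_{ij}$ of both signs. We assume that $G$ has a cycle, and denote its girth by $g$.

\subsection{The normalized series}
Introduce a complex variable $t$ and carry out the division in \eqref{WF}:
\begin{equation}
\eps_v(t):=\frac{\sum_Ct^{|C|}r_v(C)}{\sum_Ct^{|C|}r(C)}=\sum_{n\ge0}c_nt^n. \label{series}
\end{equation}
Then $\eps_v(1)=\eps_v$. Since $r_v$ vanishes on forests, $c_n=0$ for $n<g$.

The coefficient $c_n$ is a polynomial in the $\beta_{ij}$ and $\gamma_i$, homogeneous of degree $n$ in the former. If the $\beta_{ij}$ vanish outside a set of edges, all components of that set not touching $v$ cancel in \eqref{series}. Hence the edges of each monomial of $c_n$ form a connected set touching $v$. For degrees at most $\Delta$ there are $\Delta^{O(n)}$ such sets, and the contribution of each is found by inclusion--exclusion over its subsets. Thus $c_n$ takes $\Delta^{O(n)}$ arithmetic operations, however large $G$ is.

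\subsection{Estimates for ferromagnets}
Let $0<\delta\le A$. We call a model with a chosen fixed point a \emph{$(\delta,A)$-ferromagnet} if, for all nodes and directed edges,
\[
J_{ij}\ge0,\qquad u_{ij}\ge0,\qquad B_i\ge\delta,\qquad h_i\le A,\qquad \sum_{j\in N(i)}J_{ij}\le A.
\]
Its small parameter is $\kappa:=e^{-\delta g}\max J_{ij}$. We write $n_k=(1-x_k)/2$. The first lemma follows the method of Penrose and Lebowitz \cite{PL}.

\begin{lem}\label{lemCov}
Consider an Ising model with nonnegative couplings and fields at least $\delta$. If $D$ is a set of nodes at distance at least $\ell\ge1$ from $j$, then
\[
\sum_{k\in D}\Cov(n_j,n_k)\le\frac{e^{-\delta(\ell+1)}}{e^\delta-1}.
\]
\end{lem}
\begin{proof}
Write the polynomial of the Lee--Yang theorem as $P_0+z_jP_1$, where $P_0$ and $P_1$ do not contain $z_j$. On the open unit polydisc we have $P_0\ne0$ and $|P_1/P_0|\le1$. So $R:=z_jP_1/P_0$ is analytic there, with $|R|\le1$. At $z_k=e^{-2B_k}$ it equals $\E[n_j]/(1-\E[n_j])$.

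Setting $z_k=0$ outside a set $S$ fixes those spins at $+1$. Then $R$ depends only on the component of $j$ in $S$, and vanishes if $j\notin S$. Hence every monomial of the Taylor series of $R$ has a connected support containing $j$. A monomial that meets $D$ has degree at least $\ell+1$.

Substitute $z_k=\zeta\omega e^{-2B_k}$ for $k\in D$ and $z_k=\zeta e^{-2B_k}$ otherwise, with $|\zeta|,|\omega|<e^\delta$. Let $Q(\zeta)=\partial R/\partial\omega|_{\omega=1}$. Cauchy's estimate gives $|Q|\le1/(e^\delta-1)$, and $Q$ vanishes to order at least $\ell+1$ at zero. By the Schwarz lemma, $|Q(1)|\le e^{-\delta(\ell+1)}/(e^\delta-1)$. The sum of covariances equals $(1-\E[n_j])^2Q(1)$.
\end{proof}

For $W\subset V$, consider the model with the same $\beta_{ij}$ and $\gamma_i$ on the subgraph induced by $W$. We denote its quantities by $\Theta(W)$, $\E_W$, $\eps_v^W$ and $H_v^W$. Its fields are $B_i+\sum_{k\in N(i)\setminus W}u_{ik}$. The next proof combines a covariance argument of Newman \cite{Newman} with the concavity used by Dembo and Montanari \cite{DM}.

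\begin{lem}\label{lemFerro}
There is $K=K(\delta,A)$ such that every $(\delta,A)$-ferromagnet satisfies, for all $v\in W\subset V$,
\[
0\le\eps_v^W\le K\kappa,\qquad \Theta(W)/\Theta(W\setminus v)\le1+K\kappa.
\]
\end{lem}
\begin{proof}
Implied constants depend only on $\delta$ and $A$. Put $X=W\setminus v$, and let $j,k$ range over $N(v)\cap W$. For fixed $x_v$, put $Y_j=1+\beta_{vj}s_vs_j$ and $Y(x_v)=\E_X[\prod_jY_j]$. By \eqref{repara}, $\Theta(W)/\Theta(X)=\langle Y\rangle_v$, and the marginal of $v$ in $W$ is proportional to $b_vY$.

We first show that $Y$ nearly factorizes. As a function of $x_j$, $Y_j$ has mean $1$ under $b_j$, and the ratio of its two values is at most $e^{4J_{vj}}$. So these values lie in $[e^{-4J_{vj}},e^{4J_{vj}}]$ and differ by at most $4J_{vj}e^{4J_{vj}}$. If a function $\Phi$ changes by at most $L_k$ when $n_k$ is flipped, then both functions $\sum_kL_kn_k\pm\Phi$ increase with $n$. The FKG inequality gives
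\[
|\Cov(n_j,\Phi)|\le\sum_kL_k\Cov(n_j,n_k).
\]
Apply this to $\Phi=\prod_{k>j}Y_k$, separating one factor $Y_j$ at a time. We obtain
\begin{equation}
\Bigl|Y-\prod_j\E_X[Y_j]\Bigr|\le16e^{4A}\sum_{j<k}J_{vj}J_{vk}\Cov_X(n_j,n_k)=O(\kappa). \label{factor}
\end{equation}
The last step uses lemma \ref{lemCov}, since distinct neighbours of $v$ are at distance at least $g-2$ in $X$. Both quantities on the left are at least $e^{-4A}$, so their logarithms also differ by $O(\kappa)$.

Put $D_v^W=h_v-H_v^W$ and $a_{jv}=h_j-u_{jv}\in[\delta,A]$. All terms of \eqref{WF} are nonnegative for a $(\delta,A)$-ferromagnet, so $\eps_v^W\ge0$ and $D_v^W\ge0$. The Griffiths inequalities give $H_j^X\ge u_{jv}$, that is, $D_j^X\le a_{jv}$. Let $m\in[0,1]$ be the maximum of $D_i^S/a_{il}$ over all $S\subset V$, $i\in S$ and $l\in N(i)\setminus S$.

The function $\varphi_{vj}$ is nondecreasing and concave on $[0,\infty)$, with $\varphi_{vj}(0)=0$ and $\varphi_{vj}(a_{jv})=u_{vj}$. By \eqref{transfer},
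\begin{equation}
\E_X[Y_j]\propto e^{-\xi_jx_v},\qquad \xi_j:=u_{vj}-\varphi_{vj}(a_{jv}-D_j^X)\in[0,mu_{vj}]. \label{xi}
\end{equation}
Together with \eqref{factor}, this gives
\begin{equation}
D_v^W\le m\sum_{j\in N(v)\cap W}u_{vj}+O(\kappa). \label{recursion}
\end{equation}
If $l\in N(v)\setminus W$, the sum is at most $a_{vl}-\delta$. Dividing by $a_{vl}$ and maximizing, we find $m\le(1-\delta/A)m+O(\kappa)$. Thus $m=O(\kappa)$.

Now \eqref{recursion} gives $D_v^W=O(\kappa)$ for all $v\in W$. Since $D_v^W\le h_v\le A$, we get $\eps_v^W=w_{h_v}^{-1}(D_v^W)\le\sinh D_v^W=O(\kappa)$. Finally, $\E_X[Y_j]$ has mean $1$ under $b_v$, so \eqref{xi} bounds it by $e^{2mu_{vj}}$. Hence $Y\le e^{2mA}+O(\kappa)=1+O(\kappa)$.
\end{proof}

\subsection{Convergence for interactions of both signs}
Lemma \ref{lemFerro} bounds the total weight of the connected loops through a node, without counting them. We insert this bound into the inductive proof of the Gruber--Kunz criterion \cite{GK,BFP}.

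\begin{thm}\label{thmConv}
Let $0<\theta<\rho<1$ and $0<\delta\le A$. There is $\kappa_0>0$ with the following property. Suppose that $(\hat\beta,\hat\gamma)$ is a $(\delta,A)$-ferromagnet on $G$ with $\kappa\le\kappa_0$ and normalized errors $\hat\eps_v$. Then every model on $G$ with $|\beta_{ij}|\le\theta\hat\beta_{ij}$ and $|\gamma_i|\le\hat\gamma_i$ satisfies
\[
p_v(\pm)=b_v(\pm)\mp\sqrt{b_v(+)b_v(-)}\,\sum_{n\ge g}c_n,\qquad |c_n|\le\hat\eps_v\,\rho^n\le K\kappa\rho^n.
\]
\end{thm}
\begin{proof}
Put $\eta=K\kappa$, and choose $\kappa_0$ so that $q:=(1-\eta)/(1+\eta)\ge\theta/\rho$. Let $\Theta_t(W)$ be the sum of $t^{|C|}r(C)$ over the edge sets inside $W$. Separating the component of $v$ gives
\begin{align}
\Theta_t(W)&=\Theta_t(W\setminus v)+\sum_Ct^{|C|}r(C)\,\Theta_t(W\setminus V_C), \label{split1}\\
\Theta_t(V)\,\eps_v(t)&=\sum_Ct^{|C|}r_v(C)\,\Theta_t(V\setminus V_C). \label{split2}
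\end{align}
Here $C$ runs over the nonempty connected edge sets touching $v$, inside $W$ and $V$ respectively, and $V_C$ is the node set of $C$. Trees contribute nothing, so we may assume $|C|\ge|V_C|$.

Apply these identities to the ferromagnet, with $t=1$ and $W=V$. By lemma \ref{lemFerro}, deleting a node divides its $\Theta$ by at most $1+\eta$. Its weights $\hat r$ and $\hat r_v$ are nonnegative, so
\begin{equation}
\sum_C\hat r(C)(1+\eta)^{1-|V_C|}\le\eta,\qquad \sum_C\hat r_v(C)(1+\eta)^{-|V_C|}\le\hat\eps_v. \label{sums}
\end{equation}
Let $|t|\le1/\rho$. The coefficients of $f_n$ are nonnegative. Therefore $|t^{|C|}r(C)|\le q^{|V_C|}\hat r(C)$, and likewise for $r_v$.

We claim that $\Theta_t(W)\ne0$ and $|\Theta_t(W)/\Theta_t(W\setminus v)-1|\le\eta$ for all $v\in W$. We use induction on $|W|$, starting from $\Theta_t(\emptyset)=1$. The induction hypothesis gives
\[
|\Theta_t(W\setminus V_C)/\Theta_t(W\setminus v)|\le(1-\eta)^{1-|V_C|}.
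\]
By \eqref{split1} and \eqref{sums},
\[
\Bigl|\frac{\Theta_t(W)}{\Theta_t(W\setminus v)}-1\Bigr|\le\sum_Cq^{|V_C|}\hat r(C)(1-\eta)^{1-|V_C|}\le\eta<1,
\]
which proves the claim. Thus $\eps_v(t)$ has no pole in $|t|\le1/\rho$. On this disc, \eqref{split2} and \eqref{sums} give
\[
|\eps_v(t)|\le\sum_Cq^{|V_C|}\hat r_v(C)(1-\eta)^{-|V_C|}\le\hat\eps_v.
\]
Cauchy's estimate completes the proof.
\end{proof}

\begin{cor}\label{corConv}
Let $\gamma>0$ and $0<\theta<\rho<1$. There are $M$ and $K'$, depending only on these numbers, such that the following holds. Let $\Delta\ge3$, and let $G$ have degrees at most $\Delta$ and girth $g$, with $\Delta+g\ge M$. If $|\gamma_i|\le\gamma$ and $|\beta_{ij}|\le\theta\beta_c(\Delta,\gamma)$, then
\[
\Bigl|\eps_v-\sum_{k<n}c_k\Bigr|\le\frac{K'}{\Delta}\,\rho^n\qquad\text{for all }v\text{ and }n.
\]
Conversely, fix $\Delta\ge3$ and $\beta\in(\beta_c,1)$. Under the bound $|\beta_{ij}|\le\beta$, the truncation error does not tend to zero uniformly in the model, whatever lower bound is imposed on the girth.
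\end{cor}
\begin{proof}
Choose $\theta'\in(\theta/\rho,1)$, and put $\hat\beta_{ij}=\hat\beta:=\theta'\beta_c$ and $\hat\gamma_i=\gamma$. On $[0,1]$ the derivative
\[
u'(\beta)=\frac{\sinh2h}{2(1+\beta e^{2h})(1+\beta e^{-2h})}
\]
lies between $u'(0)/(4\cosh^2h)$ and $u'(0)$. Since $h=\Delta u(\beta_c)\le\Delta\beta_cu'(0)$, the fields of this model are at least
\[
\Delta\bigl(u(\beta_c)-u(\hat\beta)\bigr)\ge\frac{(1-\theta')h}{4\cosh^2h}=:\delta.
\]
Its coupling satisfies $e^{4J}=(1+\hat\beta e^{2h})(1+\hat\beta e^{-2h})/(1-\hat\beta)^2$. As $\hat\beta\le\beta_c\le1/(\Delta-1)\le1/2$, we have $J=O(1/\Delta)$. So it is a $(\delta,A)$-ferromagnet with $A$ independent of $\Delta$, and $\kappa=O(e^{-\delta g}/\Delta)$. For large $M$, theorem \ref{thmConv} applies with $\theta/\theta'$ in place of $\theta$. Summing the tail gives the estimate.

For $\beta>\beta_c$, the homogeneous model on any $\Delta$-regular graph has a negative field, so $\eps_v>\gamma/2$. If the girth exceeds $n$, then $\sum_{k<n}c_k=0$.
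\end{proof}

\subsection{Relation to cluster expansions}
Polymer methods were applied to the loop series of certain codes by Macris and Vuffray \cite{MV}. The theorems of \cite{MZ,MSTA} cover general tensor networks and need no assumption on the girth. They require loop weights bounded by $e^{-c|C|}$, with $c$ above a constant of order $\log\Delta$.

Corollary \ref{corConv} is restricted to binary pairwise models with $\Delta+g$ large, but it reaches beyond any such condition. In the homogeneous model with $\beta=\theta\beta_c$, a $\Delta$-regular subgraph has weight $\beta f_\Delta(\gamma)^{2/\Delta}$ per edge. This tends to $\theta$ as $\gamma\to\infty$, and $\theta$ may be arbitrarily close to $1$.

The closest sharp result is that of Patel, Regts and Stam \cite{PRS}. In our notation they treat $\gamma_i=0$, where the one-node beliefs are exact. They show that $\Theta\ne0$ for complex $|\beta_{ij}|\le(1-o(1))/(\Delta-1)$ as the degree or the girth grows. This agrees with the limit $\beta_c\to1/(\Delta-1)$ as $\gamma\to0$.

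\section{Concluding remarks}
Shifted messages turn the marginal expansion of an attractive model into a sum of nonnegative terms. This gives sharp bounds on every graph without evaluating the sum. The same threshold $\beta_c$ governs the uniform convergence of the normalized series for interactions of both signs, when $\Delta$ or the girth is large.

Three questions remain. First, we have not proved theorem \ref{thmLocal} for interactions of both signs; section 5 covers them only with a margin below $\beta_c$ and with $\Delta+g$ large. Second, for $\beta<\beta_c$ we bound $\mathcal{E}(\Delta,\beta,\gamma)$ but do not determine it. Third, $\sqrt{\beta_c}$ coincides with the optimal $(2,\Delta)$ hypercontractivity constant of a biased bit, found by Lata{\l}a and Oleszkiewicz (see \cite[chapter 10]{OD}). Our proofs do not use this fact, but it suggests a candidate threshold for larger alphabets.

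\end{document}
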